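\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\+}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Testing Probabilistic Expressions in Causal Inference\\ on Small Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
A simplification of a causal formula is correct if the two expressions agree in every model compatible with the graph. Unless all state spaces are prescribed, this is a statement about models of unbounded size, and agreement on binary models does not imply it.

We prove that a false identity always has a small counterexample. For an identity of length $s$ between sums of functions of observational and interventional probabilities, $O(s\log s)$ states per variable suffice, whatever the graph. The expressions may contain differences, ratios and logarithms, and any of the variables, observed or hidden, may have a prescribed number of states. An identity that holds in one random model of this size therefore almost surely holds nonparametrically. For rational expressions we obtain a decision procedure, and we can decide whether a summation can be carried out by any rational formula in given probabilities. No polynomial bound exists when quotients of sums are nested without restriction, and no computable bound exists for inequalities.
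\end{abstract}

\section{Introduction} \label{sect:intro}

The usual way to check a long symbolic calculation is to substitute numbers. For an identity between rational functions of finitely many unknowns, one random substitution gives the right answer with high probability. A probabilistic expression, however, stands for a different function for every choice of state spaces. A numerical check says nothing in itself about larger state spaces than the ones that were tried.

We study this problem for causal graphical models \citep{pearl09}. Identification algorithms return a formula for every identifiable causal effect \citep{huang06, shpitser06}. \citet{tikka17} gave a procedure that simplifies such formulas by using d-separation. They also proposed a black-box version of the problem, in which one asks only whether a sum equals some expression in which it no longer appears. This version depends on deciding whether two expressions agree in all models. The same question arises when a proposed formula has to be verified \citep{freni26} or is reused in a revised graph \citep{tikka26}.

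Sums, products and d-separation do not cover all the identities that are needed in practice. Instrumental variable estimands and influence functions contain differences. Odds ratios and information measures contain logarithms. Some formulas hold only because a treatment or a hidden confounder is binary, while the covariates are arbitrary \citep{imbens94, miao18}. Our aim is a test that handles all of these and requires no list of rewriting rules.

Section~\ref{sect:expr} defines the models and expressions, which include all expressions of \citet{tikka17} and their quotients. Section~\ref{sect:small} contains the main result: an explicit number of states, read from the expression alone, at which every false identity already fails. We also show there how far the result can be extended. Section~\ref{sect:algo} derives algorithms for verification and for black-box simplification, and Section~\ref{sect:exam} contains examples.

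As a motivating example, consider the chain $X \to M \to Y$ and the $\chi^2$ measure of dependence
\[ \rho(X,Y) = \sum_{x,y} P(x|y)P(y|x) - 1. \]
The identity
\begin{equation} \label{eq:motivation}
\rho(X,M)\,\rho(M,Y) = \rho(X,Y)
\end{equation}
eliminates $M$ from its left-hand side. It passes every test on binary models, yet it is false when $M$ has three states. It is true when $M$ is binary and $X$ and $Y$ are arbitrary. Our theorem shows that, whichever of the variables are declared binary, one random model with 194 states for each of the others settles the question. We return to this example in Section~\ref{sect:exam}.

The closest earlier work is that of \citet{freni26}. They test a formula on random models, prove that the answer is almost surely correct relative to a chosen exponential family, and leave nonparametric guarantees open. \citet{tikka26} gives a nonparametric test that is sufficient but not necessary, and uses random binary models as the reference in experiments. \citet{lodato26} strengthen the procedure of \citet{tikka17} and prove completeness relative to its two kinds of steps. \citet{meek95} proved that almost every discrete Bayesian network satisfies only the conditional independences implied by its graph. Our theorem is a statement of this kind for general identities.

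Bounds on the size of a model are usually obtained from Carath\'eodory's theorem or a similar linear argument \citep{fagin90, rosset18, zhang22}. These arguments keep about one state for each probability that has to be preserved. They do not apply when the expression sums over the variable to be reduced, because it then involves at least as many probabilities as there are states. Summation is known to make probabilistic reasoning harder \citep{zander23}, and over unrestricted ranges it leads to undecidable logics \citep{ibeling25}. We use instead a method from arithmetic circuit complexity, which counts linearly independent partial derivatives \citep{nisan97} and their multiples by monomials \citep{kayal12}. Its use for finding a monomial of small support is taken from \citet{forbes15}, and \citet{kumar17} apply related measures to sums of functions of a few polynomials. Lemma~\ref{lem:sparse} is an analytic version of these arguments. Our contribution is the reduction of causal models to that setting and its consequences.

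\section{Probabilistic Expressions} \label{sect:expr}

We first state what is assumed about the variables. Hidden variables are vertices of the graph like any others.

\begin{definition}[Specification] \label{def:spec}
A specification consists of a directed acyclic graph $G$ over a set $\+ V$ and a division of $\+ V$ into fixed and open variables. Each fixed variable $V$ has a state space $\X_V = \{0,\ldots,b_V-1\}$ and a nonempty convex set $\Theta_V$ of conditional probability tables of $V$ given its fixed parents. The set $\Theta_V$ is open in its affine hull. We write $b$ for the maximum of $2$ and the numbers $b_V$.
\end{definition}

By default $\Theta_V$ consists of all strictly positive tables. A single table describes a known mechanism, possibly a deterministic one. Linear equations describe context-specific independence or the absence of additive interaction between fixed parents. Nothing is assumed about the size of an open variable.

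\begin{definition}[Model] \label{def:model}
A model gives each open variable $V$ a finite state space $\X_V$, weights $m_V(x) > 0$ and a mechanism $\theta_V(x|pa) > 0$ such that $\sum_x m_V(x)\theta_V(x|pa) = 1$ for every value $pa$ of the parents. It gives each fixed variable $V$ the weights $m_V(x) = 1$ and a mechanism $\theta_V$, which consists of a table in $\Theta_V$ for every value of the open parents of $V$.
\end{definition}

The weights form a base measure and the mechanisms are conditional densities. When all weights are one we have an ordinary discrete model. Proposition~\ref{prop:other} relates our models to these and to continuous ones.

For given state spaces we parametrize the models by the weights, the tables of the fixed variables, and arbitrary positive arrays $\phi_V$ for the open variables, where
\[ \theta_V(x|pa) = \frac{\phi_V(x,pa)}{\sum_{x'} m_V(x')\phi_V(x',pa)}. \]
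The parameter set is convex, and ``almost every model'' refers to Lebesgue measure on it.

For disjoint sets $\+ X, \+ Y \subseteq \+ V$ and $\+ Z = \+ V \setminus (\+ X \cup \+ Y)$, the density of $\+ Y$ under an intervention on $\+ X$ is
\begin{equation} \label{eq:term}
P_{\+ x}(\+ y) = \sum_{\+ z} \; \prod_{V \in \+ Z} m_V(v) \prod_{V \notin \+ X} \theta_V(v|pa_V),
\end{equation}
where $v$ and $pa_V$ are read from $(\+ x, \+ y, \+ z)$. Each variable $X$ has indices $x, x', \ldots$ that range over its states. A \emph{term} is a symbol $P_{\+ x}(\+ y)$ in which each variable is given an index or, if the variable is fixed, possibly a particular state. We write $P(\+ y)$ when $\+ X$ is empty. From now on, a summation sign in an expression is taken with respect to the weights, so that $\sum_x H$ has the value $\sum_{x \in \X_X} m_X(x) H(x)$.

\begin{definition}[Polynomial expression] \label{def:poly}
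Polynomial expressions are built from terms, real constants and the integer values of indices of fixed variables by addition, subtraction, multiplication and summation. Terms have degree one, and constants and index values have degree zero. The degree of $A \pm B$ is the larger of the two degrees, the degree of $AB$ is their sum, and a summation raises the degree by one.
\end{definition}

Conditional probabilities are not polynomial. They enter at the next level, together with other nonlinear functions.

\begin{definition}[Expression] \label{def:expr}
A factor has the form
\[ \frac{\alpha(A_1,\ldots,A_k)}{\beta(A_1,\ldots,A_k)}, \]
where $k \geq 0$, the arguments $A_j$ are polynomial expressions, and $\alpha$ and $\beta$ are real analytic on $I_1 \times \cdots \times I_k$. Each $I_j$ is the real line, except that it may be $(0,\infty)$ if $A_j$ is a term that is always positive. An expression is built from factors by addition, subtraction, multiplication and summation. It is rational if every $\alpha$ and $\beta$ is a polynomial and all coefficients and constants are rational.
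\end{definition}

For example, $P(x|y)P(y|x)$ is a factor with the three arguments $P(x,y)$, $P(x)$ and $P(y)$. So is the summand $P(x,y)\log\{P(x,y)/(P(x)P(y))\}$ of the mutual information. Every nested sum of products of conditional probabilities is a rational expression whose arguments are terms. An arbitrary function of some variables, such as a misspecified regression, is obtained by giving them a new binary child and taking its conditional log-odds.

\begin{definition}[Validity] \label{def:valid}
Fix a model and an assignment of states to the free indices of an expression $F$. Then $F$ is defined if no denominator $\beta$ vanishes for any values of the summation indices. The model and the assignment form a counterexample if $F$ is defined and nonzero. The expression $F$ is valid if it has no counterexample, and an identity $F_1 = F_2$ is valid if $F_1 - F_2$ is.
\end{definition}

Some identities outside Definition~\ref{def:expr} reduce to it. An identity $F_1/F_2 = F_3/F_4$ between quotients holds wherever it is defined exactly when $(F_1F_4 - F_2F_3)F_2F_4$ is valid. Sums over fixed variables can be written out as additions, at the cost of a longer expression. Among formulas built by arithmetic operations and summation, only one pattern therefore remains excluded: a sum over an open variable contains a denominator, which contains another such sum, which contains another denominator.

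\section{Small Models} \label{sect:small}

Give every summation sign of $F$ its own index. An index is \emph{outer} if it is free in $F$ or bound by a summation outside the factors. Let $c$ be the number of outer indices, let $t$ be the total number of arguments of the factors, and let $d \geq 1$ bound the degrees of the arguments. Upper bounds may be used in place of $c$ and $t$. Put
\begin{equation} \label{eq:lambda}
\Lambda(k,M) = \begin{cases} 4k + 2\log_2 M & \text{if } d = 1, \\ 33d\,(k + 1 + \log_2 M) & \text{if } d > 1. \end{cases}
\end{equation}

\begin{definition}[Cutoff] \label{def:cutoff}
The cutoff $n^*$ of $F$ is the largest integer $n$ such that
\begin{equation} \label{eq:cutoff}
n \leq c + 1 + \Lambda(t,1) + \Lambda\big(t+c, \max(b,n)^c\big).
\end{equation}
\end{definition}

The cutoff exists because the right-hand side is logarithmic in $n$. If $F$ has $s$ symbols, then $n^* = O(s^2\log(bs))$. If all arguments are terms, then $d = 1$ and $n^* = O(s\log(bs))$. The cutoff does not depend on the graph, on the number of variables or on the functions $\alpha$ and $\beta$. The next theorem is our main result, and it is proved in Appendix~\ref{app:main}.

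\begin{theorem}[Small counterexamples] \label{thm:main}
Let $F$ be an expression that is not valid under a given specification. Then $F$ has a counterexample in which every open variable has at most $n^*$ states. Moreover, for every $n \geq n^*$ there is an assignment at which almost every model with $n$ states for each open variable is a counterexample.
\end{theorem}

To prove the theorem, we start from any counterexample and treat the weights of its largest open variable as unknowns. Lowering the weight of a state moves its probability to a designated state, and a state of weight zero can be deleted. Every term is an affine function of the unknowns. The value of $F$ is then a sum of many functions, each of which depends on only a few polynomials in the unknowns. We do not try to preserve this value. It only has to remain nonzero, and the following lemma shows that the number of summands then matters only through its logarithm. The proof is in Appendix~\ref{app:sparse}.

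\begin{lemma} \label{lem:sparse}
Let $Q = [0,u_1] \times \cdots \times [0,u_L]$ with all $u_j > 0$. For $i = 1,\ldots,M$ let $q_i \colon \mathbb{R}^L \to \mathbb{R}^k$ be a polynomial map of degree at most $d$, and let $g_i$ be real analytic on a neighborhood of $q_i(Q)$. If $f = \sum_{i=1}^M g_i \circ q_i$ is nonzero at some point of $Q$, then it is nonzero at a point of $Q$ with at most $\Lambda(k,M)$ nonzero coordinates.
\end{lemma}

Validity also has the intended meaning for other kinds of state spaces. In a \emph{general model}, each open variable has an arbitrary finite measure space $(\X_V, m_V)$, the mechanisms are measurable, and sums are integrals. We call it \emph{regular for $F$} if two conditions hold. The mechanisms of the open variables are bounded and bounded away from zero, and the arguments of each factor stay in a compact subset of its domain on which $\beta$ has no zero.

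\begin{proposition} \label{prop:other}
A valid expression $F$ vanishes in every general model that is regular for $F$. A rational expression is valid if and only if it has no counterexample in which all weights are one.
\end{proposition}

The proof is in Appendix~\ref{app:other}. We finish the section with three limits on extensions of Theorem~\ref{thm:main}, proved in Appendix~\ref{app:limits}. The first shows that for $d = 1$ the dependence on $t + c$ is optimal up to a logarithmic factor. The other two show that the restrictions on nesting and to identities cannot simply be dropped.

\begin{theorem} \label{thm:limits} \leavevmode
\begin{enumerate}
\item For every $k \geq 2$ there is an invalid rational expression with $t = c = k$ and $d = 1$, all of whose counterexamples have an open variable with at least $k$ states.
\item If denominators may contain arbitrarily nested sums and quotients, then for every $k$ there is an invalid formula of length polynomial in $k$, all of whose counterexamples have an open variable with at least $2^k$ states.
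\item For rational expressions $F$, no computable function of $F$ bounds the number of states needed to violate a false inequality $F \geq 0$. This holds for one graph with four vertices.
\end{enumerate}
\end{theorem}

\section{Algorithms} \label{sect:algo}

In this section all expressions are rational, and the affine hull of each $\Theta_V$ is given by a parametrization with rational coefficients. For given state spaces and a given assignment, an expression is computed from the parameters by an arithmetic circuit with divisions. We represent the value of each gate by a numerator and a denominator, which are polynomials with integer coefficients. Let $N_{\+ a}$ be the numerator of the output at the assignment $\+ a$, multiplied by the numerators of all divisors. It is computed by a circuit without divisions whose size is of the same order.

\begin{algorithm}[h]
  \begin{algorithmic}[1]
  \Function{verify}{$F$}
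    \State $n \gets$ the cutoff of $F$
    \State give every open variable $n$ states
    \For{each assignment $\+ a$ to the free indices of $F$}
      \State construct the circuit for $N_{\+ a}$
      \If{\Call{nonzero}{$N_{\+ a}$}}
        \State \textbf{return} false
      \EndIf
    \EndFor
    \State \textbf{return} true
  \EndFunction
  \end{algorithmic}
  \caption{Validity of a rational expression $F$ under a given specification.}
  \label{alg:verify}
\end{algorithm}

The function \textsc{nonzero} in Algorithm~\ref{alg:verify} tests whether a polynomial is nonzero. It can expand the polynomial, or it can evaluate the circuit at random integers modulo a random prime. The second method takes polynomial time, never reports the zero polynomial as nonzero, and detects any other polynomial with probability at least one half \citep{schwartz80, ibarra83}. The \emph{width} of an expression is the largest number of free indices in any of its subexpressions.

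\begin{corollary}[Verification] \label{cor:verify}
Validity of rational expressions is decidable. With the randomized test, \textsc{verify} accepts every valid expression and rejects every other one with probability at least one half. For an expression of width $w$, its running time is polynomial in the size of the input and in $\max(b,n^*)^{|\+ V|+w}$.
\end{corollary}

\begin{proof}
The polynomial $N_{\+ a}$ is zero exactly when a divisor or the output vanishes identically. The parameter set is open in its affine hull, so $N_{\+ a}$ is nonzero exactly when there is a counterexample with these state spaces and this assignment. Correctness now follows from Theorem~\ref{thm:main}. The circuit computes each subexpression once for each assignment to its free indices, and it computes each term from \eqref{eq:term}. This gives the running time.
\end{proof}

In the notation of \citet{tikka17} each variable has one name, which nested sums may bind again. The width is then at most $|\+ V|$. For any one specification, the equivalence of such expressions is therefore decided in randomized polynomial time.

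We turn to black-box simplification. An atomic expression in the sense of \citet{tikka17} is a sum of a product of conditional probabilities of distinct variables. There are finitely many of these over $\+ V$, so \textsc{verify} decides whether a given expression equals one in which a chosen variable is not summed. No topological consistency is required. Because the cutoff does not depend on $\alpha$ and $\beta$, we can also search an infinite class of candidates.

\begin{corollary}[Elimination of sums] \label{cor:simplify}
Let $E$ be a rational expression that is defined in some model, and let $\+ T = (T_1,\ldots,T_k)$ be a list of terms. Suppose that all free indices of $E$ and $\+ T$ belong to open variables. It is decidable whether there are polynomials $\alpha$ and $\beta$ with rational coefficients such that $\beta(\+ T)$ is not always zero and $E = \alpha(\+ T)/\beta(\+ T)$ is valid. If they exist, they can be computed.
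\end{corollary}

\begin{proof}
One choice of $t$, $c$ and $d$ serves for the expressions $E - \alpha(\+ T)/\beta(\+ T)$, $\beta(\+ T)$ and $1 + 0 \cdot E$, whatever $\alpha$ and $\beta$ are. Let $n^*$ be the cutoff. Give each open variable $n^* + c$ states and assign distinct states to the free indices. By Theorem~\ref{thm:main} and Lemma~\ref{lem:copy}, if one of the three expressions has a counterexample, then it has one with these state spaces and this assignment. Hence $E$ and the $T_j$ define rational functions of finitely many parameters, and $\alpha$ and $\beta$ exist exactly when $E$ belongs to the field $\mathbb{Q}(T_1,\ldots,T_k)$. Membership in a finitely generated subfield of a rational function field can be decided, and a representation found, with Gr\"obner bases \citep{sweedler93}.
\end{proof}

Free indices of fixed variables are handled by trying each of their values. If $\+ T$ lists terms that avoid a variable with missing values or measurement error, the corollary decides whether $E$ can be rewritten in those terms alone.

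\section{Examples} \label{sect:exam}

We begin with identity \eqref{eq:motivation}. Each of its three sums has two indices and one factor with three arguments. Thus $c = 6$, $t = 9$ and $d = 1$. Inequality \eqref{eq:cutoff} becomes $n \leq 103 + 12\log_2 n$, so $n^* = 194$.

Here the outcome of the test can be confirmed by hand. The number $\rho(X,Y)$ is the squared Hilbert--Schmidt norm of the conditional expectation operator from centered functions of $Y$ to centered functions of $X$. In the chain, this operator is the composition of the operators from $Y$ to $M$ and from $M$ to $X$. If $M$ is binary, its centered functions form a line and the norms multiply. If $M$ is open, take positive models that approach the uniform distribution on $X = M = Y$ with three states. The two sides of \eqref{eq:motivation} then approach $4$ and $2$.

Next we consider a binary instrument $Z$, a binary treatment $X$, and open variables $W$, $U$ and $Y$. The edges are $W \to Z$, $W \to U$, $\{W,U\} \to C$, $\{Z,C\} \to X$ and $\{W,U,C,X\} \to Y$. The fixed variable $C$ has three states. The set $\Theta_X$ consists of the single table in which $X = 0$ for $C = 0$, $X = 1$ for $C = 1$ and $X = Z$ for $C = 2$. This encodes monotonicity. The covariate-averaged form of the result of \citet{imbens94} says that
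\begin{align*}
\sum_w P(w) \bigg\{ & \frac{P(y|Z=1,w) - P(y|Z=0,w)}{P(X=1|Z=1,w) - P(X=1|Z=0,w)} \\
& - \frac{P_{X=1}(y,C=2,w) - P_{X=0}(y,C=2,w)}{P(C=2,w)} \bigg\}
\end{align*}
is valid. The summand is one factor with ten terms as arguments, and the outer indices are $y$ and $w$. The cutoff is the largest $n$ with $n \leq 91 + 4\log_2 n$, which is 118. The same number suffices for checking the formula after any acyclic revision of the graph, including the addition of open hidden variables.

Finally, let $U$ be a common cause of $X$, $Y$, $Z$ and $W$, and let $X \to Y$. The causal effect of $X$ on $Y$ is the atomic expression $\sum_u P(y|x,u)P(u)$. Suppose that $U$, $Z$ and $W$ are binary and that $X$ and $Y$ are open. By \citet{miao18},
\[ \sum_u P(y|x,u)P(u) = \sum_{z,w} P(y|z,x)\,R_x(z,w)\,P(w), \]
where $R_x$ is the inverse of the $2 \times 2$ matrix with entries $P(w|z,x)$. This elimination of $U$ uses subtraction and the number of states of $U$, neither of which is available to a procedure based on d-separation. The right-hand side is a rational function of the terms $P(y,z,x)$, $P(w,z,x)$ and $P(w)$ with $z, w \in \{0,1\}$. Given this list, the procedure of Corollary~\ref{cor:simplify} returns such a formula and proves it for all sizes of $X$ and $Y$.

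\section{Discussion} \label{sect:disc}

We have shown that an identity between probabilistic expressions holds in all models as soon as it holds in models of an explicit size, which is nearly linear in its length when the arguments are probabilities. For the expressions of Definition~\ref{def:expr}, this supplies the nonparametric guarantee that random testing has lacked. It also makes black-box simplification decidable under any combination of prescribed and unrestricted state spaces.

The result does not cover every formula. An identification algorithm can return a sum of quotients whose denominators are again sums of conditional probabilities. If each inner sum equals a product or quotient of terms, these equalities can be verified from the inside out and the sums replaced. In general, Theorem~\ref{thm:limits} rules out a polynomial cutoff for nested formulas. We do not know whether they have a computable cutoff when addition and fixed variables are allowed.

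The constants in \eqref{eq:lambda} have not been optimized, and we report no experiments. A test at the cutoff requires exact inference with state spaces of that size, which is expensive in large dense graphs. It is sensible to look for a binary counterexample first and to use the cutoff only to confirm an identity. For expressions with logarithms, Theorem~\ref{thm:main} still applies, but a floating point evaluation is not an exact test of equality.

Our assumptions on mechanisms are convex constraints on the tables of fixed variables, imposed separately for each value of their open parents. Assumptions such as linearity in a continuous covariate are of a different kind. It would be useful to know which of them admit a similar bound.

\appendix

\section{Proof of Lemma~\ref{lem:sparse}} \label{app:sparse}

\begin{proof}
Choose a point of $Q$ at which $f \neq 0$ and which has as few nonzero coordinates as possible. Set the other coordinates to zero and discard them. We may then assume that $f$ vanishes on every face $z_j = 0$ of $Q$, and we have to show that $L \leq \Lambda(k,M)$.

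Since $f$ is analytic near the convex set $Q$ and does not vanish identically on it, its Taylor series at the origin is nonzero. Every monomial of the series is divisible by $z_1 \cdots z_L$. Order monomials by degree and then lexicographically, and let $z^\lambda$ be the least one that occurs. For $S \subseteq \{1,\ldots,L\}$, let $\partial_S$ differentiate once in each coordinate of $S$, and let $1_S$ be the indicator vector of $S$. The least monomial of $z^\gamma \partial_S f$ is $z^{\lambda + \gamma - 1_S}$. Hence functions $z^\gamma \partial_S f$ with distinct vectors $\gamma - 1_S$ are linearly independent.

(i) Let $d = 1$. The $2^L$ functions $\partial_S f$ are linearly independent. By the chain rule they lie in the span of the functions $(\partial^\nu g_i) \circ q_i$ with $|\nu| \leq L$. For $\xi = \sqrt{2} - 1$ we have $\binom{L+k}{k}\xi^k \leq (1+\xi)^{L+k}$, and therefore
\[ 2^L \leq M\binom{L+k}{k} \leq M\,2^{L/2}(2+\sqrt{2})^k \leq M\,2^{L/2}4^k. \]
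This gives $L \leq 4k + 2\log_2 M$.

(ii) Let $d > 1$. Put $h = k + 1 + \lfloor \log_2 M \rfloor$ and $\ell = dL$, and suppose that $L > 33dh$. Consider the functions $z^\gamma \partial_S f$ in which $|S| = h$, $|\gamma| \leq \ell$ and $\gamma$ is zero on $S$. Their vectors $\gamma - 1_S$ are distinct, so they are linearly independent.

By induction on $|S|$, the derivative $\partial_S(g_i \circ q_i)$ is a sum of functions $(\partial^\nu g_i) \circ q_i$ with $|\nu| \leq |S|$, each multiplied by a polynomial of degree at most $|S|(d-1)$. Comparing dimensions, we obtain
\begin{equation} \label{eq:count}
\binom{L}{h}\binom{L-h+\ell}{L-h} \leq M\binom{h+k}{k}\binom{L+\ell+h(d-1)}{L}.
\end{equation}
We also have
\begin{align*}
\binom{L+\ell+h(d-1)}{L} \bigg/ \binom{L+\ell}{L} &= \prod_{j=1}^{h(d-1)} \Big(1 + \frac{L}{\ell+j}\Big) \leq \Big(1+\frac1d\Big)^{hd} \leq e^h, \\
\binom{L+\ell}{L} \bigg/ \binom{L-h+\ell}{L-h} &= \prod_{j=0}^{h-1} \Big(1 + \frac{\ell}{L-j}\Big) \leq (3d)^h,
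\end{align*}
where the last step uses $h \leq L/2$. Furthermore $\binom{L}{h} \geq (L/h)^h$ and $M\binom{h+k}{k} \leq M2^{k}2^{h} < 4^h$. Thus \eqref{eq:count} yields $L/h < 12ed < 33d$, a contradiction. We conclude that $L \leq 33dh \leq \Lambda(k,M)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

In this appendix we also use \emph{degenerate models}, in which some but not all weights of an open variable may be zero. On the set $\Theta_V$, each entry of a table is either always zero or always positive, because $\Theta_V$ is open in its affine hull. Whether a term is positive therefore depends only on the states of the fixed variables in it, in degenerate models as well. In particular, the arguments of a factor always lie in its domain.

We need two operations on an open variable $V$. The first one copies and deletes states.

\begin{lemma} \label{lem:copy}
Take a possibly degenerate model, a finite set $\X'$, a map $\pi \colon \X' \to \X_V$, and weights $m' \geq 0$ on $\X'$ such that $\sum_{\pi(x') = x} m'(x') = m_V(x)$ for every $x \in \X_V$. Replace $\X_V$ by $\X'$ and $m_V$ by $m'$, and evaluate all mechanisms at $\pi(x')$ in place of $x'$. The result is a possibly degenerate model. If an expression is defined at the assignment $\pi(\+ a)$ in the old model, then it is defined at $\+ a$ in the new model and has the same value.
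\end{lemma}

\begin{proof}
For every function $H$ on $\X_V$ we have $\sum_{x'} m'(x')H(\pi(x')) = \sum_x m_V(x)H(x)$. This gives the normalization of $\theta_V$ and, by \eqref{eq:term}, the claim for terms. The claim for expressions follows by induction.
\end{proof}

The second operation lowers weights. Take a model, a state $o \in \X_V$ and a set $J \subseteq \X_V \setminus \{o\}$. For $z \in \prod_{x \in J}[0,m_V(x)]$, give each $x \in J$ the weight $z_x$ and replace $\theta_V(o|pa)$ by
\begin{equation} \label{eq:slack}
\theta_V(o|pa) + \frac{1}{m_V(o)} \sum_{x \in J} \big(m_V(x) - z_x\big)\theta_V(x|pa).
\end{equation}
Leave everything else unchanged. The mechanism remains positive and normalized. We call the resulting possibly degenerate models the \emph{reweightings} of the model over $J$.

\begin{lemma} \label{lem:degree}
On the reweightings over $J$, the value of a polynomial expression of degree $d$ is a polynomial in $z$ of degree at most $d$.
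\end{lemma}

\begin{proof}
A summand of \eqref{eq:term} contains at most one weight $m_V(x)$ and at most one entry $\theta_V(x|pa)$, both for the same state $x$. If $x \in J$, only the weight varies. If $x = o$, only the entry varies, and it is affine in $z$. Otherwise neither varies. Thus every term is affine in $z$. A summation multiplies each summand by one weight, so the claim follows by induction.
\end{proof}

We will repeatedly use the following fact. If a function is analytic near a convex set and is not identically zero on it, then it is nonzero almost everywhere on that set, and hence on a dense subset of its relative interior.

\begin{proof}\textbf{of Theorem~\ref{thm:main}.}
Choose a counterexample $\mathcal{M}$ with the smallest total number of states. Let $V$ be an open variable with the largest number $N$ of states, and suppose that $N > n^*$. Then \eqref{eq:cutoff} fails for $n = N$. We construct a counterexample in which $V$ has fewer states and the other state spaces are the same.

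(i) \emph{Expansion of $F$.} Let $\+ a$ range over the assignments to the outer indices that extend the given assignment to the free indices. There are at most $\max(b,N)^c$ of them. We claim that
\begin{equation} \label{eq:flat}
F = \sum_{\+ a} R_{\+ a},
\end{equation}
where the sum is unweighted, and $R_{\+ a}$ is a polynomial in the values of the factors at $\+ a$ and the weights of the states in $\+ a$. It has degree at most one in each occurrence of a factor.

This follows by induction on $F$. A factor is already of this form. A summation adds one index and one weight. In a product we multiply the two expansions, which have disjoint summation indices. In a sum or a difference we first extend each expansion to the summation indices of the other, dividing by the number of their assignments.

Let $\Pi$ be the parameter set for the state spaces of $\mathcal{M}$, enlarged by allowing some but not all weights of $V$ to be zero. It is convex. Let $\Delta$ be the product of the denominators $\beta$ over all occurrences of factors and all $\+ a$. By \eqref{eq:flat}, both $\Delta$ and $\Delta F$ extend to analytic functions near $\Pi$. Both are nonzero at $\mathcal{M}$.

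(ii) \emph{A set of states that keeps $F$ defined.} Choose $\X_0 \subseteq \X_V$ with $c + 1 + \Lambda(t,1)$ elements, including all states of $V$ assigned to free indices. Let $\Pi_0$ be the convex subset of $\Pi$ on which the weights of $V$ vanish outside $\X_0$. We show that $\Delta$ is not identically zero on $\Pi_0$. It suffices to show this for one denominator $D$ at one assignment $\+ a$.

Consider the reweightings of $\mathcal{M}$ over all states of $V$ but one. By Lemma~\ref{lem:degree}, $D$ is an analytic function of at most $t$ polynomials in $z$ of degree at most $d$. By Lemma~\ref{lem:sparse} with $M = 1$, there is a reweighting in which $D \neq 0$ and the weights of $V$ are supported on a set $S$ with $|S| \leq 1 + \Lambda(t,1)$.

The assignment $\+ a$ uses at most $c$ states. Hence $\X_0$ contains a set $S'$ of $|S|$ states not used by $\+ a$. Let $\pi \colon \X_V \to \X_V$ map $S'$ bijectively onto $S$ and fix all other states. Give each $x \in S'$ the weight that $\pi(x)$ has in this reweighting, and give all other states weight zero. Since $\pi(\+ a) = \+ a$, Lemma~\ref{lem:copy} provides a point of $\Pi_0$ at which $D \neq 0$.

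(iii) \emph{A counterexample near $\Pi_0$.} By (ii), there is a point $p_0$ in the relative interior of $\Pi_0$ with $\Delta(p_0) \neq 0$. At this point all states of $\X_0$ have positive weight. By (i), the points $p$ in the relative interior of $\Pi$ at which $\Delta F \neq 0$ come arbitrarily close to $p_0$.

Fix $o \in \X_0$ and $J = \X_V \setminus \X_0$. As $p$ tends to $p_0$, the weights of the states in $J$ tend to zero. By \eqref{eq:slack}, all reweightings of $p$ over $J$ then tend uniformly to the degenerate model given by $p_0$. We can therefore choose $p$ so that $F \neq 0$ at $p$ and $\Delta \neq 0$ on all its reweightings over $J$.

(iv) \emph{Deletion of states.} On these reweightings, each $R_{\+ a}$ is an analytic function of $t$ arguments and at most $c$ weights. By Lemma~\ref{lem:degree}, these are polynomials in $z$ of degree at most $d$. We apply Lemma~\ref{lem:sparse} to \eqref{eq:flat}. It gives a reweighting in which $F$ is defined and nonzero and at most $\Lambda(t+c,\max(b,N)^c)$ states of $J$ have positive weight.

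Delete the states of weight zero by Lemma~\ref{lem:copy}. The states assigned to free indices remain, because they lie in $\X_0$. We obtain a counterexample in which the number of states of $V$ is at most
\[ c + 1 + \Lambda(t,1) + \Lambda\big(t+c,\max(b,N)^c\big) < N. \]
This contradicts the choice of $\mathcal{M}$ and proves the first claim.

(v) \emph{Almost every model.} Let $n \geq n^*$. By Lemma~\ref{lem:copy} we can split states of the small counterexample until every open variable has exactly $n$ states. For these state spaces and the resulting assignment, the analytic functions $\Delta$ and $\Delta F$ are not identically zero. They are therefore both nonzero almost everywhere.
\end{proof}

\section{Proof of Proposition~\ref{prop:other}} \label{app:other}

\begin{proof}
(i) Take a general model that is regular for $F$, and an assignment to the free indices. For each open variable $V$, draw $n$ independent points from $m_V/m_V(\X_V)$ and add the points assigned to its free indices. Regard all of these as distinct states of weight $\hat m_V = m_V(\X_V)/n$. Restrict the mechanisms to these states and renormalize those of the open variables. This gives a random model in the sense of Definition~\ref{def:model}.

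Let $H(\+ a,x)$ be a bounded measurable function, where $\+ a$ is a tuple of fixed length. Then
\begin{equation} \label{eq:sample}
\max_{\+ a} \Big| \sum_x \hat m_V H(\+ a,x) - \int H(\+ a,x)\,dm_V(x) \Big| \longrightarrow 0
\end{equation}
in probability, where $\+ a$ and $x$ range over the chosen states. Indeed, the added points and the draws that occur in $\+ a$ contribute $O(1/n)$ to the sum. Conditionally on $\+ a$, the other draws are independent, and Hoeffding's inequality makes any fixed deviation exponentially unlikely. There are only polynomially many tuples $\+ a$.

By \eqref{eq:sample}, the normalizing constants tend uniformly to one. By induction, every term and every subexpression in the random model then approaches its value in the general model, uniformly over the chosen states. For a summation we use \eqref{eq:sample}. For a factor we use that $\alpha/\beta$ is defined and uniformly continuous on a neighborhood of the compact set containing its arguments. Thus, with probability tending to one, $F$ is defined in the random model, where it is zero by validity. Its value in the general model is therefore zero.

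(ii) Let $F$ be rational and take a counterexample. Keep the arrays $\phi_V$ and the tables fixed, and vary the weights of the open variables. The product of $\Delta$ and $\Delta F$ from Appendix~\ref{app:main} is a nonzero rational function of the weights, defined whenever they are positive. It is therefore nonzero for some positive integer weights. By Lemma~\ref{lem:copy}, splitting each state $x$ into $m_V(x)$ states of weight one gives a counterexample with unit weights. The converse is immediate.
\end{proof}

\section{Proof of Theorem~\ref{thm:limits}} \label{app:limits}

All fixed variables in this appendix are binary, with arbitrary positive tables.

\begin{proof}
(i) Let $X$ be open with a binary child $A$, and put $g(x) = P_x(A=1)$. The expression
\[ \sum_{x_1,\ldots,x_k} \prod_{i<j} \big(g(x_i) - g(x_j)\big)^2 \]
has $k$ outer indices and one factor whose $k$ arguments are terms. It is nonzero exactly when $g$ takes at least $k$ values.

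(ii) Let $X$ be open with binary children $A_1,\ldots,A_k,B_1,\ldots,B_k$, and put $N = 2^k$. The $N \times N$ matrix $T$ with entries $P(\+ a,\+ b)$ has rank at most $|\X_X|$. With $N$ states it can be made arbitrarily close to a positive multiple of the identity matrix. It suffices to write $\det T$ as a short nested formula that is defined in almost every model with $N$ states.

Identify row and column numbers with strings of $k$ binary indices. The indicators $[u = v]$ and $[u > v]$ are polynomial expressions of length $O(k^2)$, and $T_{uv} = \sum_{\+ a,\+ b}[\+ a = u][\+ b = v]P(\+ a,\+ b)$. We use the following theorem of \citet{mahajan97}. Consider sequences of closed walks of total length $N$, in which each walk starts at its least vertex and visits it only once, and the starting vertices increase strictly. Then $\det T$ is the sum over these sequences of the product of the entries of $T$ along the walks, with the sign $(-1)^{N+r}$ for a sequence of $r$ walks.

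Record the starting vertex $h$ of the current walk and the current vertex $u$, and define
\[ W_{(h,u),(h',v)} = [h' = h][v > h]\,T_{uv} - [h' > h][v = h']\,T_{uh}. \]
The first part continues a walk, and the second closes it and starts the next. Since $N$ is even,
\[ \det T = -\sum_{h_0,h,u} \big(W^{N-1}\big)_{(h_0,h_0),(h,u)}\,T_{uh}, \qquad W^{N-1} = W\,W^2\,W^4 \cdots W^{2^{k-1}}. \]

The square of a matrix $H$ can be written with a single occurrence of $H$. Let $\sigma$ and $\tau$ range over $\{-1,1\}$, each encoded by a binary index. Then
\begin{gather*}
(H^2)_{ij} = \frac14 \sum_{l,\sigma} \sigma\,\eta^2, \qquad \eta^2 = \frac14 + \bigg(\sum_\tau \frac{\tau}{\eta - \tau/2}\bigg)^{-1}, \\
\eta = \sum_{p,q} \big([p = i][q = l] + \sigma[p = l][q = j]\big) H_{pq}.
\end{gather*}
Each squaring adds only polynomially many symbols, so $\det T$ has a formula of length polynomial in $k$.

Every $\eta$ that occurs is a polynomial in the entries of $T$ with integer coefficients. It tends to an integer when $T$ tends to a point mass, so it is not identically $\pm 1/2$. Hence the formula is defined in almost every model with $N$ states, and it equals $\det T$ wherever it is defined.

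(iii) Let $X$ and $Z$ be open and have no parents. Let $A$ be a binary child of both, and let $B$ be a binary child of $Z$. Put $g(x,z) = P_{x,z}(A=1)$ and
\[ H(x,x') = \sum_z \big(2P_z(B=1) - 1\big)\,g(x,z)\,g(x',z), \qquad K(x,x') = \frac{H(x,x')^2}{1 + H(x,x')^2}. \]
Then $H$ is a polynomial expression and $K$ is a factor. The matrices $gg^\top$ with $g \in (0,1)^{\X_X}$ span the symmetric matrices, and the weights of $Z$ are arbitrary. Thus $H$ can be any real symmetric matrix, and $K$ can be any symmetric matrix with entries in $[0,1)$.

For a simple graph $\Gamma$ on $\{1,\ldots,r\}$, the rational expression
\[ \sum_{x_1,\ldots,x_r} \; \prod_i P(x_i) \prod_{ij \in \Gamma} K(x_i,x_j) \]
is the homomorphism density of $\Gamma$ in the weighted graph given by $P$ and $K$. The densities of a finite simple graph are limits of such densities, and conversely \citep{lovasz12}. An integer linear combination of these expressions is therefore nonnegative in all models exactly when the same combination of homomorphism densities is nonnegative in all finite simple graphs. The latter problem is undecidable \citep{hatami11}. For bounded state spaces, nonnegativity is a first-order statement about real numbers and is decidable \citep{tarski51}. Hence no computable bound exists.
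\end{proof}

\begin{thebibliography}{99}

\bibitem[Fagin et~al.(1990)]{fagin90}
R.~Fagin, J.~Y. Halpern, and N.~Megiddo. A logic for reasoning about probabilities. \emph{Information and Computation}, 87:78--128, 1990.

\bibitem[Forbes(2015)]{forbes15}
M.~A. Forbes. Deterministic divisibility testing via shifted partial derivatives. In \emph{IEEE Symposium on Foundations of Computer Science}, 2015.

\bibitem[Freni et~al.(2026)]{freni26}
F.~Freni, L.~Henckel, and S.~Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.

\bibitem[Hatami and Norine(2011)]{hatami11}
H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24:547--565, 2011.

\bibitem[Huang and Valtorta(2006)]{huang06}
Y.~Huang and M.~Valtorta. Pearl's calculus of intervention is complete. In \emph{Conference on Uncertainty in Artificial Intelligence}, 2006.

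\bibitem[Ibarra and Moran(1983)]{ibarra83}
O.~H. Ibarra and S.~Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. \emph{Journal of the ACM}, 30:217--228, 1983.

\bibitem[Ibeling et~al.(2025)]{ibeling25}
D.~Ibeling, T.~Icard, and M.~Moss\'e. On probabilistic and causal reasoning with summation operators. \emph{Journal of Logic and Computation}, 2025.

\bibitem[Imbens and Angrist(1994)]{imbens94}
G.~W. Imbens and J.~D. Angrist. Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475, 1994.

\bibitem[Kayal(2012)]{kayal12}
N.~Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. \emph{Electronic Colloquium on Computational Complexity}, TR12-081, 2012.

\bibitem[Kumar and Saraf(2017)]{kumar17}
M.~Kumar and S.~Saraf. Arithmetic circuits with locally low algebraic rank. \emph{Theory of Computing}, 13, 2017.

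\bibitem[Lodato et~al.(2026)]{lodato26}
I.~Lodato, S.~Hiranandani, and A.~V. Iyer. A fast and sound algorithm to simplify summations in interventional queries expressions. arXiv:2611.18416, 2026.

\bibitem[Lov\'asz(2012)]{lovasz12}
L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem[Mahajan and Vinay(1997)]{mahajan97}
M.~Mahajan and V.~Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago Journal of Theoretical Computer Science}, 1997(5), 1997.

\bibitem[Meek(1995)]{meek95}
C.~Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Conference on Uncertainty in Artificial Intelligence}, 1995.

\bibitem[Miao et~al.(2018)]{miao18}
W.~Miao, Z.~Geng, and E.~J. Tchetgen~Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem[Nisan and Wigderson(1997)]{nisan97}
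N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6:217--234, 1997.

\bibitem[Pearl(2009)]{pearl09}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, second edition, 2009.

\bibitem[Rosset et~al.(2018)]{rosset18}
D.~Rosset, N.~Gisin, and E.~Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Information and Computation}, 18:910--926, 2018.

\bibitem[Schwartz(1980)]{schwartz80}
J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{Journal of the ACM}, 27:701--717, 1980.

\bibitem[Shpitser and Pearl(2006)]{shpitser06}
I.~Shpitser and J.~Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{National Conference on Artificial Intelligence}, 2006.

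\bibitem[Sweedler(1993)]{sweedler93}
M.~Sweedler. Using Groebner bases to determine the algebraic and transcendental nature of field extensions: return of the killer tag variables. In \emph{Applied Algebra, Algebraic Algorithms and Error-Correcting Codes}, 1993.

\bibitem[Tarski(1951)]{tarski51}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[Tikka(2026)]{tikka26}
S.~Tikka. Validating identifying functionals across causal diagrams. arXiv:2612.07232, 2026.

\bibitem[Tikka and Karvanen(2017)]{tikka17}
S.~Tikka and J.~Karvanen. Simplifying probabilistic expressions in causal inference. \emph{Journal of Machine Learning Research}, 18:1--30, 2017.

\bibitem[van~der Zander et~al.(2023)]{zander23}
B.~van~der Zander, M.~Bl\"aser, and M.~Li\'skiewicz. The hardness of reasoning about probabilities and causality. In \emph{International Joint Conference on Artificial Intelligence}, 2023.

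\bibitem[Zhang et~al.(2022)]{zhang22}
J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{International Conference on Machine Learning}, 2022.

\end{thebibliography}

\end{document}
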